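# FIRST-STAGE FIT AND THE SIZE OF THE IDENTIFIED SET IN NONPARAMETRIC INSTRUMENTAL VARIABLES

Claude

*Autonomous unpublished manuscript*

This paper asks how large the identified set of a nonparametric instrumental variables model can be, given the first-stage $R^2$. There are $d$ regressors, and the structural function lies in a Sobolev ball of order $s$ with $\alpha\equiv s-d/2>1$. For every regressor density on a cube that satisfies a doubling condition, we determine up to constants the largest width of the identified set for the function, or for a derivative of order below $\alpha$, at any point. If the density is bounded above and away from zero, the width for the level is of order $(1-R^2)^{\alpha/(d+2)}$. When $\alpha>2$ the answer need not be local, since thin tails can determine the width at points where data are plentiful. For normal regressors and $\alpha>2$, the exponent falls to $\alpha/(\alpha+d)$, which is below one at every degree of smoothness. Given a fitted first stage and sub-Gaussian errors with a known constant, we construct a confidence interval that is valid in finite samples. Under the doubling condition and with the usual regression bandwidth, its length has the minimax order for a given first-stage mean squared error. No completeness or ill-posedness condition is imposed.

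KEYWORDS: Instrumental variables, partial identification, first stage, minimax inference.

## 1. INTRODUCTION

APPLIED WORK WITH INSTRUMENTAL VARIABLES routinely reports how well the instrument $Z$ predicts the endogenous regressor $X\in\mathbf R^d$. In the linear model with one regressor, any nonzero correlation delivers identification. It is less clear what a good fit delivers in the nonparametric model

$$Y=\theta_0(X)+\varepsilon,\qquad E[\varepsilon|Z]=0. \tag{1}$$

Santos (2012) studied (1) without assuming identification. He required $\theta_0$ to lie in a known Sobolev ball $\Theta$ and conducted inference on the identified set

$$\Theta_0\equiv\{\theta\in\Theta:E[Y-\theta(X)|Z]=0\}. \tag{2}$$

His Example 2.4 shows that identification can fail while the correlation of $X$ and $Z$ is arbitrarily close to one. He concluded that correlation is a poor guide to what an instrument identifies.

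The unidentified direction in that example is a sinusoid whose period shrinks, relative to the spread of $X$, as the fit improves. The norm bound then forces its amplitude to be small. This suggests a quantitative question: among all instruments with a given first-stage $R^2$, how large can $\Theta_0$ be?

We answer this question up to constants for every doubling regressor density on a cube. Let $\sigma^2$ bound the first-stage residual variance, so that $\sigma^2$ is proportional to $1-R^2$. Let $\alpha=s-d/2>1$ be the pointwise smoothness implied by a Sobolev norm of order $s$. Theorem 2.1 gives the largest width of the identified set at a point $x$ in terms of $\sigma$ and the marginal law of $X$. The following table lists some special cases, together with two companion results.

| Law of $X$ | Bound on the residual variance | Largest width for $\theta_0(x)$ |
|---|---|---|
| Density on a cube, bounded above and away from zero | On average | $\sigma^{2\alpha/(d+2)}$ |
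| Density vanishing like $\mathrm{dist}(\cdot,\text{boundary})^\gamma$, $x$ interior | On average | The same order if $\gamma(\alpha-2)\le 2(d+2)$, and a larger order otherwise |
| Standard normal | On average | $\sigma^{2\alpha/(d+\max\{\alpha,2\})+o(1)}$ |
| As in the first row | Conditionally on $Z$ | $\sigma^\alpha$ if $d=1$; $(\sigma\sqrt{\log(1/\sigma)})^\alpha$ if $d=2$; $\sigma^{2\alpha/d}$ if $d\ge3$ |

The second and third rows reflect a nonlocal effect. The function may be poorly identified in a sparse region, and a few observations from that region can share instrument values with observations near $x$. When $\alpha>2$, this can matter more than any local failure of the instrument. Uniform and normal regressors with the same $R^2$ then have different exponents at the center of the data.

We also determine the cost of sampling error. We invert a min–max test of the type proposed by Santos (2012), using local functions of the fitted first stage as weights. With sub-Gaussian errors, the resulting interval is valid in finite samples. For doubling densities and a suitable bandwidth, its length is of the order of the larger of two terms: the width just described, and the usual rate for regression with an exogenous regressor. No valid confidence set has a smaller worst-case order.

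The literature has mostly measured instrument strength through the operator $\theta\mapsto E[\theta(X)|Z]$. Newey and Powell (2003) linked identification to completeness, and Canay, Santos, and Shaikh (2013) showed that completeness is not testable. The optimal rates of Hall and Horowitz (2005), Chen and Reiss (2011), and Chen and Christensen (2018) rest on a prescribed degree of ill-posedness. Han, Lane, and Sokullu (2026) let the operator drift toward an irrelevant instrument, which is the opposite end from the one studied here. Babii and Florens (2025) estimated the identified component when completeness fails. Chernozhukov, Newey, and Santos (2023) and Loh (2026) extended the distribution theory of Santos (2012).

The closest work is Freyberger (2017), who bounded the diameter of the identified set through a test based on the operator, and Chetverikov and Wilhelm (2017), who exploited monotonicity. To our knowledge, no sharp bound in terms of first-stage fit was previously available.

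Several of our tools have precedents. Small variance approximations are familiar from measurement error models (Chesher (1991), Evdokimov and Zeleneev (2024)). Our local scale $r$ is the spread function of Schmidt-Hieber and Zamolodtchikov (2022), who also used a doubling condition, with $\sigma^2$ in place of their $\log n/n$. The principle that cheap transport between the positive and negative parts of a function forces oscillation appears in Steinerberger (2021). The test borrows the multiscale idea of Dümbgen and Spokoiny (2001) and Davies, Kovac, and Meise (2009). The lower bound on length uses two-point arguments as in Low (1997).

Section 2 studies the identified set, Section 3 treats inference, and Section 4 concludes. Proofs are in the Appendix.

## 2. PARTIAL IDENTIFICATION

### 2.1. Smoothness and Design Restrictions

Except in Proposition 2.1, $X$ takes values in $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm on $\mathbf R^d$. For an integer $s$ and a known $B>0$, let

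$$\|\theta\|_s^2\equiv\sum_{\mu_1+\dots+\mu_d\le s}\int_{\mathcal X}[D^\mu\theta(y)]^2\,dy,\qquad \Theta\equiv\{\theta:\|\theta\|_s\le B\}. \tag{3}$$

The parameter of interest is $D^\lambda\theta_0(x)$, where $x\in\mathcal X$ and the multi-index $\lambda$ has order $k<\alpha\equiv s-d/2$. The level of the function corresponds to $k=0$. For $P_X$ the law of $X$, define

$$Q(y,t)\equiv\{z\in\mathcal X:|z-y|\le t\},\qquad p(y,t)\equiv P_X(Q(y,t)).$$

**ASSUMPTION 2.1:** *(i) $\alpha>1$. (ii) $P_X$ has a density, and $p(y,2t)\le C_0\,p(y,t)$ for all $y\in\mathcal X$ and $t>0$.*

Assumption 2.1(i) is implied by the smoothness conditions of Santos (2012). Assumption 2.1(ii) is the doubling condition. It permits the density to vanish at a polynomial rate.

A *design* is a law for $(X,Z)$, where $Z$ may have any dimension and any type of support. Holding $P_X$ fixed, let $\mathbf D(\sigma)$ be the set of designs with

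$$E\big[\|X-E[X|Z]\|^2\big]\le\sigma^2. \tag{4}$$

The left side of (4) equals $(1-R^2)\operatorname{tr}\operatorname{Var}(X)$. Let $\Delta(x,\sigma)$ be the supremum of the width of $\{D^\lambda\theta(x):\theta\in\Theta_0\}$ over all models (1) with $\theta_0\in\Theta$ and design in $\mathbf D(\sigma)$. Then

$$\Delta(x,\sigma)=2B\sup\big\{|D^\lambda h(x)|:\|h\|_s\le1,\ E[h(X)|Z]=0\text{ for some design in }\mathbf D(\sigma)\big\}. \tag{5}$$

Indeed, two elements of $\Theta_0$ differ by $2B$ times such an $h$, and $\pm Bh\in\Theta_0$ when $\theta_0=0$. The same designs give at least half of this width for any $\theta_0$ with $\|\theta_0\|_s\le B/2$.

### 2.2. The Largest Identified Set

The answer involves three quantities, whose dependence on $\sigma$ we suppress. They are defined by

$$r(y)^2\,p(y,r(y))=\sigma^2, \tag{6}$$

$$\Lambda(x)\equiv\max_{y\in\mathcal X}\frac{r(y)^\alpha}{(r(y)+|x-y|)^2}, \tag{7}$$

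$$b(x)^\alpha\,p(x,b(x))=\sigma^2\Lambda(x). \tag{8}$$

We also let $\bar r\equiv\max_y r(y)$.

**THEOREM 2.1:** *Let Assumption 2.1 hold. For all $x\in\mathcal X$ and $\sigma\in(0,1]$,*

$$\Delta(x,\sigma)\asymp B\,b(x)^{\alpha-k}.$$

*The largest $L^2(P_X)$ diameter of $\Theta_0$ over the same models is of order $B\sigma\bar r^{\alpha-1}$. The implied constants depend only on $(d,s,C_0)$. Both orders are attained by designs with $Z\in\mathcal X$ and $E[\|X-Z\|^2]\le\sigma^2$.*

Each of (6)–(8) has a simple meaning. Making the instrument uninformative within $Q(y,t)$ costs about $t^2p(y,t)$ in residual variance. Hence $r(y)$ is the radius of the largest cube at $y$ in which the instrument can fail. Such a cube can hide a bump of height $r(y)^\alpha$.

Next, observations from that cube can be given instrument values near $x$. At a distance of order $r(y)+|x-y|$, the variance budget allows a mass of $\sigma^2/(r(y)+|x-y|)^2$ to be moved. This mass carries the hidden bump with it, and so it can offset a total of $\sigma^2\Lambda(x)$ in the moment conditions near $x$. Finally, (8) gives the radius of a bump at $x$ with that total. The upper bound in Theorem 2.1 shows that no other use of the budget does better.

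**REMARK 2.1:** If $\alpha\le2$, then $b(x)=r(x)$ by Lemma A.1, and the answer is local. Only for $\alpha>2$ can distant regions matter.

**REMARK 2.2:** By the last claim of the theorem, it does not matter whether $R^2$ comes from a linear or a nonparametric first stage. It also does not help to require that $Z$ have a smooth positive density given $X$. To see this, take the design for $\sigma/2$ and add to $Z$ a small independent normal vector. This preserves $E[h(X)|Z]=0$ and satisfies (4), and Lemma A.1(iii) shows that the order is unchanged.

### 2.3. Examples

**EXAMPLE 2.1—Regular Density:** Suppose the density of $X$ is bounded above and away from zero. Then $p(y,t)\asymp t^d$ for $t\le1$, so $r(x)\asymp b(x)\asymp\sigma^{2/(d+2)}$. Hence

$$\Delta(x,\sigma)\asymp B\sigma^{2(\alpha-k)/(d+2)},$$

and the largest $L^2(P_X)$ diameter is of order $B\sigma^{2s/(d+2)}$. By comparison, a sinusoid with period of order $\sigma$ and norm $B$ has amplitude of order $B\sigma^s$. Periodic examples are therefore far from the worst case.

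**EXAMPLE 2.2—Thin Boundary:** Suppose the density is comparable to $\operatorname{dist}(y,\partial\mathcal X)^\gamma$ for some $\gamma\ge0$. Then $p(y,t)\asymp t^d(t+\operatorname{dist}(y,\partial\mathcal X))^\gamma$ for $t\le1$. Assumption 2.1(ii) holds, and $\bar r\asymp\sigma^{2/(d+\gamma+2)}$.

Fix an interior point $x$ and let constants depend on it. Points $y$ with $|y-x|\le\operatorname{dist}(x,\partial\mathcal X)/2$ contribute the order $\sigma^{2(\alpha-2)/(d+2)}$ to (7). The remaining points contribute the order $\bar r^\alpha$. Since $b(x)^{\alpha+d}\asymp\sigma^2\Lambda(x)$, we obtain

$$\Delta(x,\sigma)\asymp B\sigma^{2(\alpha-k)\beta},\qquad \beta\equiv\min\left\{\frac1{d+2},\ \frac{\alpha+d+\gamma+2}{(\alpha+d)(d+\gamma+2)}\right\}. \tag{9}$$

The second term is the smaller one exactly when

$$\gamma(\alpha-2)>2(d+2). \tag{10}$$

Beyond this threshold, the boundary determines the width at every fixed interior point. For a scalar Beta$(3,3)$ regressor, (10) holds when $s\ge6$.

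Letting $\gamma\to\infty$ in (9) suggests what happens with unbounded regressors. The normal law is not doubling, so it needs a separate statement. We allow for the weighted norms that Santos (2012) used with unbounded supports.

**PROPOSITION 2.1:** *Let $\alpha>1$, $\mathcal X=\mathbf R^d$, and $X\sim N(0,I_d)$. Weight the integrals in (3) by $(1+\|y\|^2)^{\delta_0}$ for some $\delta_0\ge0$. For fixed $x$ and $B$, as $\sigma\downarrow0$,*

$$\Delta(x,\sigma)=\sigma^{2(\alpha-k)/(d+\max\{\alpha,2\})+o(1)}.$$

With normal regressors, therefore, no finite degree of smoothness makes the worst-case width as small as $1-R^2$.

The least favorable designs in Theorem 2.1 are heteroskedastic. It is natural to ask whether the scale $\sigma$ of the periodic example returns once the variance is bounded for every value of the instrument. Let $\Delta^c(x,\sigma)$ be defined as in (5), with (4) replaced by $E[\|X-E[X|Z]\|^2|Z]\le\sigma^2$ almost surely.

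**PROPOSITION 2.2:** *Let $\alpha>1$, and let $X$ have a density on $[0,1]^d$ that is bounded above and away from zero. For all $x\in\mathcal X$ and $\sigma\in(0,1/2]$, we have $\Delta^c(x,\sigma)\asymp B\,t_\sigma^{\alpha-k}$, where*

$$t_\sigma\equiv\begin{cases}\sigma,&d=1,\\ \sigma\sqrt{\log(1/\sigma)},&d=2,\\ \sigma^{2/d},&d\ge3.\end{cases}$$

*The implied constants depend only on $d$, $s$, and the bounds on the density.*

The scale $\sigma$ thus returns only for a scalar regressor.

## 3. TEST STATISTIC

### 3.1. Definitions and Notation

We now construct a confidence interval for $D^\lambda\theta_0(x)$ under the following conditions.

**ASSUMPTION 3.1:** *(i) $\{Y_i,X_i,Z_i\}_{i=1}^n$ is an i.i.d. sample from (1), with $X\in[0,1]^d$ and $\theta_0\in\Theta$. (ii) For a known $\tau>0$, $E[\exp(u\varepsilon)|Z]\le\exp(u^2\tau^2/2)$ for all $u\in\mathbf R$. (iii) $M=m(Z)$ for a given measurable function $m$ with values in $\mathcal X$.*

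The variable $M$ is the fitted first stage. It need not equal $E[X|Z]$. Our weight functions are indicators that $M$ lies in a cube, indexed by

$$T\equiv\{(v,t):t\in\{1,1/2,1/4,\dots\},\ v\in t\mathbf Z^d\cap\mathcal X\}.$$

For a bandwidth $\rho\in(0,1]$, define

$$\ell(v,t)\equiv1+|\log(t/\rho)|+\log(1+|v-x|/t). \tag{11}$$

The sum of $\exp\{-(d+1)\ell(v,t)\}$ over $T$ is bounded by a constant that depends only on $d$. Let $\pi(v,t)$ be these terms normalized to sum to one, and let $n(v,t)$ be the number of observations with $M_i\in Q(v,2t)$. For a level $a\in(0,1)$, set

$$c(v,t)\equiv\tau\sqrt{2\,n(v,t)\log\frac{2}{a\,\pi(v,t)}}.$$

We accept a value of the functional when some $\theta\in\Theta$ takes that value and fits every weighted moment. Inverting this min–max test gives the interval

$$C_n\equiv\Big\{D^\lambda\theta(x):\theta\in\Theta,\ \Big|\sum_{i=1}^n(Y_i-\theta(X_i))1\{M_i\in Q(v,2t)\}\Big|\le c(v,t)\ \text{ for all }(v,t)\in T\Big\}. \tag{12}$$

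The construction does not use $\sigma$. The benchmark for $\rho$ is the bandwidth $\rho_n$ of exogenous regression, which solves

$$n\rho_n^{2\alpha}\,p(x,\rho_n)=1. \tag{13}$$

If the density of $X$ is bounded above and away from zero near $x$, then $\rho_n\asymp n^{-1/(2s)}$.

### 3.2. Coverage and Length

**THEOREM 3.1:** *Let Assumptions 2.1(i) and 3.1 hold.*

*(i) For every $n$, every $\rho\in(0,1]$, and every design, $P(D^\lambda\theta_0(x)\in C_n)\ge1-a$.*

*(ii) Suppose also that Assumption 2.1(ii) holds, that $E[\|X-M\|^2]\le\sigma^2$ for some $\sigma>0$, and that $\rho\ge c_0\rho_n$ for some $c_0>0$. For each $\delta\in(0,1)$, there is a $C$ depending only on $(d,s,C_0,B,\tau,a,\delta,c_0)$ such that*

$$P\big(\operatorname{diam}C_n\le C\max\{b(x),\rho\}^{\alpha-k}\big)\ge1-\delta.$$

The bound has no logarithmic factor. With $\rho\asymp\rho_n$, its order cannot be improved, even by a procedure that knows $P_X$ and $\sigma$.

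**THEOREM 3.2:** *Let Assumption 2.1 hold, $\sigma\in(0,1]$, and $a<1/2$. Consider all models that satisfy Assumption 3.1 with $X\sim P_X$, $M=Z\in\mathcal X$, and $E[\|X-Z\|^2]\le\sigma^2$. Suppose a set $S_n$ covers $D^\lambda\theta_0(x)$ with probability at least $1-a$ in each of them. For each $\delta>0$, there is a $c>0$ depending only on $(d,s,C_0,B,\tau,\delta)$ such that, in one of these models,*

$$P\big(\operatorname{diam}S_n\ge c\max\{b(x),\rho_n\}^{\alpha-k}\big)\ge1-2a-\delta.$$

In Example 2.1, the optimal length is of order

$$\sigma^{2(\alpha-k)/(d+2)}+n^{-(\alpha-k)/(2s)}.$$

Endogeneity then has no effect on the worst-case rate if and only if $\sigma^2\lesssim n^{-(d+2)/(2s)}$.

**REMARK 3.1:** If $m$ is fitted on an independent sample and truncated to $\mathcal X$, Theorem 3.1 applies conditionally on that sample. An excess mean squared error of order $1/n$, as is typical of a parametric first stage, does not change the rate. By Lemma A.1(iii), it suffices to check that $b(x)\le\rho_n$ when $\sigma^2=1/n$. For $\alpha\le2$, this follows from $b(x)=r(x)$ and $\rho_n^2p(x,\rho_n)\ge1/n$. For $\alpha>2$, it follows from $\Lambda(x)\le1$ and $\rho_n^\alpha p(x,\rho_n)\ge1/n$. We do not determine the optimal rate when $E[X|Z]$ is hard to estimate.

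**REMARK 3.2:** Suppose $Y\in[0,1]$, as with budget shares. By Hoeffding's lemma, Assumption 3.1(ii) holds for the residual of every $\theta\in\Theta_0$ with $\tau=1/2+\sup_{\theta\in\Theta}\|\theta\|_\infty$. The interval then covers each point of the identified set for the functional with probability at least $1-a$. This is a finite-sample version of the coverage requirement in Santos (2012).

## 4. CONCLUSION

A high first-stage $R^2$ does not guarantee point identification, but under a norm bound it limits how far identification can fail. We have found the exact order of this limit for doubling densities and shown that, with enough smoothness, it can be set by the tails of the regressor. The same quantity, together with the usual regression rate, gives the optimal length of confidence intervals.

These results concern the worst design with a given fit, and a particular design may identify much more. We have not computed the constants, so Theorem 2.1 does not give a numerical bound at a moderate $R^2$. The interval (12) does not depend on those constants.

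## APPENDIX

### A. Notation and Definitions

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on the quantities permitted in the statement being proved. In the lemmas these are $(d,s,C_0)$, unless stated otherwise. Functions in the Sobolev space are identified with their continuous versions. Probabilities are outer probabilities where necessary.

Iterating Assumption 2.1(ii) shows that, for each $K\ge1$,

$$p(y,t)\le C_K\,p(v,t')\quad\text{whenever }|y-v|\le Kt\text{ and }t'\ge t/K. \tag{14}$$

Fix a smooth $\psi\ge0$ with compact support in $(-1,1)^d$, with $\psi\ge1$ on $[-1/2,1/2]^d$, and with $D^\lambda\psi(0)>0$. A cutoff function times $2+z^\lambda$ has these properties. For $t\le1$, let $\psi_{y,t}(z)\equiv t^\alpha\psi((z-y)/t)$. A change of variables and (14) give

$$\|\psi_{y,t}\|_s\lesssim1,\qquad D^\lambda\psi_{y,t}(y)\asymp t^{\alpha-k},\qquad E[\psi_{y,t}(X)^j]\asymp t^{j\alpha}p(y,t)\quad(j=1,2). \tag{15}$$

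The following definition lets us treat the population and the sample together. Fix $x\in\mathcal X$ and $\rho\in(0,1]$, and let $\ell$ be as in (11). Let $\nu$ be a probability law for $(X,M)$ on $\mathcal X^2$, and let $\xi\ge0$. We call $(h,\nu)$ *$(\sigma,\xi)$-admissible* if $\|h\|_s\le1$, $E_\nu[|X-M|^2]\le\sigma^2$, and every $(v,t)\in T$ with $p(v,t)\ge\xi^2\ell(v,t)$ satisfies

$$\nu(X\in Q(v,t))\ge p(v,t)/2, \tag{16}$$

$$\big|E_\nu[h(X)1\{M\in Q(v,2t)\}]\big|\le\xi\sqrt{\ell(v,t)\,\big(p(v,t)+\sigma^2/t^2\big)}. \tag{17}$$

### B. Proofs

**LEMMA A.1:** *Under Assumption 2.1, (6)–(8) are well defined for every $\sigma>0$, and the following hold.*

*(i) $r(x)\le b(x)\le\bar r$, and $\bar r\le1$ if $\sigma\le1$. If $\alpha\le2$, then $\Lambda(x)=r(x)^{\alpha-2}$ and $b(x)=r(x)$. If $\alpha>2$, then $\Lambda(x)\le\bar r^{\alpha-2}$.*

*(ii) If $y$ attains the maximum in (7), then $b(x)\le r(y)+|x-y|$.*

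*(iii) $b(x)$ is nondecreasing in $\sigma$. Multiplying $\sigma$ by $K\ge1$ multiplies $b(x)$ by at most $K^3$.*

PROOF: The maps $t\mapsto t^2p(y,t)$ and $t\mapsto t^\alpha p(y,t)$ are continuous and strictly increasing from $0$ to $\infty$. Since $Q(y,t)\subseteq Q(x,t+|x-y|)$, we have $r(x)\le r(y)+|x-y|$. Thus $r$ is continuous, and all quantities are well defined. Since $p(y,1)=1$, we have $\bar r\le1$ when $\sigma\le1$.

Taking $y=x$ in (7) gives $\Lambda(x)\ge r(x)^{\alpha-2}$, and hence $b(x)\ge r(x)$. If $\alpha\le2$, each ratio in (7) is at most $(r(y)+|x-y|)^{\alpha-2}\le r(x)^{\alpha-2}$, so equality holds. If $\alpha>2$, each ratio is at most $\bar r^{\alpha-2}$. Then $\bar r^\alpha p(x,\bar r)\ge\bar r^{\alpha-2}\sigma^2\ge\sigma^2\Lambda(x)$, which gives $b(x)\le\bar r$.

For (ii), let $q=r(y)+|x-y|$. Then

$$q^\alpha p(x,q)\ge q^\alpha p(y,r(y))=q^\alpha\sigma^2/r(y)^2\ge\sigma^2r(y)^\alpha/q^2=\sigma^2\Lambda(x).$$

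For (iii), note that $r$ increases with $\sigma$. So does $b$, since $b=r$ for $\alpha\le2$ and the ratios in (7) increase with $r(y)$ for $\alpha>2$. Multiplying $\sigma$ by $K$ multiplies $r$ by a factor in $[1,K]$. It therefore multiplies $\sigma^2\Lambda$ by at most $K^{2+\alpha}$, and $b$ by at most $K^{1+2/\alpha}\le K^3$. *Q.E.D.*

**LEMMA A.2:** *Let $\alpha>1$, $\|h\|_s\le1$, $y\in\mathcal X$, $0<w\le1$, and $A\equiv\sup_{Q(y,w)}|h|$.*

*(i) For every $\lambda$ of order $k<\alpha$, we have $\sup_{\mathcal X}|D^\lambda h|\lesssim1$ and $\sup_{Q(y,w)}|D^\lambda h|\lesssim w^{-k}(A+w^\alpha)$.*

*(ii) There is a $\kappa>0$, depending only on $(d,s)$, with the following property. If $A\ge w^\alpha$, then some $(v,t)\in T$ has $\kappa w\le t\le w$ and $|v-y|\le w$, and either $h\ge A/2$ throughout $Q(v,3t)$ or $-h\ge A/2$ throughout $Q(v,3t)$.*

PROOF: We use two facts about the unit cube (Adams and Fournier (2003), Theorems 4.12 and 5.2). First, derivatives of order $k<s-d/2$ are continuous and bounded by a multiple of the Sobolev norm. Second, that norm is bounded by a multiple of the $L^2$ norm of the function plus the $L^2$ norms of its derivatives of order $s$.

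The first fact gives the first claim in (i). The set $Q(y,w)$ is a rectangle with sides between $w$ and $2w$. After rescaling it to the unit cube, $h$ has $L^2$ norm at most $A$, and its derivatives of order $s$ have $L^2$ norm $\lesssim w^{s-d/2}$. The second claim follows.

For (ii), part (i) shows that $h$ has Lipschitz constant $\lesssim A/w$ on $Q(y,w)$. Let $z$ maximize $|h|$ on $Q(y,w)$. For some $\eta\in(0,1)$ depending only on $(d,s)$, $h$ has constant sign and $|h|\ge A/2$ on $Q(y,w)\cap Q(z,\eta w)$. This set contains $Q(z',\eta w/2)$, where $z'=z+(\eta/2)(y-z)$. Choose $(v,t)\in T$ with $\eta w/16<t\le\eta w/8$ and $|v-z'|\le t$. Then $Q(v,3t)\subseteq Q(z',\eta w/2)$. *Q.E.D.*

**LEMMA A.3:** *Under Assumption 2.1, there are constants $K_0,C_1\ge1$ with the following property. Let $(h,\nu)$ be $(\sigma,\xi)$-admissible, $y\in\mathcal X$, and $u\ge w\ge K_0r(y)$. If $|h(z)|\le N(u+|z-y|)^2$ for all $z\in\mathcal X$, then*

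$$\sup_{Q(y,w)}|h|\le C_1\left\{w^\alpha+\frac{N\sigma^2u^2}{w^2p(y,w)}+\xi\sqrt{\frac{\ell(y,w)}{p(y,w)}}\right\}. \tag{18}$$

PROOF: Let $A$ be the left side of (18). Since $A\lesssim1$, we may assume $w\le1$ and $A\ge w^\alpha$. Take $(v,t)$ from Lemma A.2(ii), and change the sign of $h$ if necessary so that $h\ge A/2$ on $Q(v,3t)$. By (14) and (11), $p(v,t)\asymp p(y,w)$ and $\ell(v,t)\lesssim\ell(y,w)$.

If $p(v,t)<\xi^2\ell(v,t)$, the last term in (18) is bounded below by a positive constant, and we are done. Otherwise, (16) and (17) hold at $(v,t)$.

From (6) and $w\ge K_0r(y)$, we have $\sigma^2/w^2\le p(y,w)/K_0^2$. Choosing $K_0$ large therefore ensures $\sigma^2/t^2\le p(v,t)/4$. If $X\in Q(v,t)$ and $|X-M|\le t$, then $M\in Q(v,2t)$. Hence (16) and Markov's inequality give

$$\nu\big(X\in Q(v,3t),\,M\in Q(v,2t)\big)\ge p(v,t)/2-\sigma^2/t^2\ge p(v,t)/4.$$

If instead $M\in Q(v,2t)$ and $X\notin Q(v,3t)$, then $|X-M|>t$, and so

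$$u+|X-y|\le u+|X-M|+2t+w\le5(u/t)|X-M|.$$

On this event, $|h(X)|\le25N(u/t)^2|X-M|^2$. Splitting the expectation in (17) over the two events yields

$$\frac{A\,p(v,t)}{8}-\frac{25N\sigma^2u^2}{t^2}\le\xi\sqrt{2\,\ell(v,t)\,p(v,t)}.$$

Dividing by $p(v,t)$ and using $t\ge\kappa w$ establishes (18). *Q.E.D.*

**LEMMA A.4:** *Let Assumption 2.1 hold, let $(h,\nu)$ be $(\sigma,\xi)$-admissible, and suppose $\xi^2\le L\rho^{2\alpha}p(x,\rho)$. Then $|D^\lambda h(x)|\lesssim\max\{b(x),\rho\}^{\alpha-k}$, with a constant that may also depend on $L$.*

PROOF: Let $\bar b=\max\{b(x),\rho\}$ and $K_1=\max\{K_0,\sqrt{2C_1}\}$. For a constant $K_2\ge K_1$, define $u(y)\equiv K_2\bar b+|y-x|$.

We first choose $K_2$ so that

$$K_1r(y)\le u(y)\quad\text{for all }y\in\mathcal X. \tag{19}$$

By (14), $p(y,u(y)/K_1)\ge c\,p(x,u(y))$ for some $c>0$ that does not depend on $K_2$. Since $u(y)\ge K_2r(x)$, it follows that

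$$(u(y)/K_1)^2\,p(y,u(y)/K_1)\ge c(K_2/K_1)^2\sigma^2.$$

For $K_2$ large, the right side is at least $\sigma^2$, which is (19).

*Step 1: A global bound.* Let $N\equiv\max_z|h(z)|/u(z)^2$, attained at $y$. Set $u=u(y)$ and $w=K_1r(y)$. Then $w\le u$ by (19), and $|h(z)|\le N(u+|z-y|)^2$ for all $z$. Moreover, $w^2p(y,w)\ge K_1^2\sigma^2\ge2C_1\sigma^2$. Lemma A.3 therefore gives

$$Nu^2=|h(y)|\le C_1w^\alpha+\frac{Nu^2}{2}+C_1\frac{\xi w\sqrt{\ell(y,w)}}{\sigma}. \tag{20}$$

Since $u\ge\max\{r(y),|x-y|\}$, we have $w^\alpha/u^2\lesssim\Lambda(x)$. Since $w$, $\rho$, and $|y-x|$ are all at most $u$,

$$\ell(y,w)\le2+2\log(u/w)+\log(u/\rho)\lesssim(u/w)^2(u/\rho)^2.$$

Rearranging (20), we conclude that

$$N\lesssim\Lambda(x)+\frac{\xi}{\sigma\rho}. \tag{21}$$

*Step 2: A local bound.* Apply Lemma A.3 at $y=x$ with $u=w=K_2\bar b$, noting that $\ell(x,K_2\bar b)\lesssim(\bar b/\rho)^2$. By (21),

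$$\sup_{Q(x,K_2\bar b)}|h|\lesssim\bar b^\alpha+\frac{\sigma^2\Lambda(x)}{p(x,\bar b)}+\frac{\sigma\xi}{\rho\,p(x,\bar b)}+\frac{\bar b}{\rho}\frac{\xi}{\sqrt{p(x,\bar b)}}.$$

The second term is at most $b(x)^\alpha$ by (8). Since $\bar b\ge r(x)$, we have $\sigma^2\le\bar b^2p(x,\bar b)$, so the third term is at most the fourth. The fourth is at most $\sqrt L\,\bar b\rho^{\alpha-1}\le\sqrt L\,\bar b^\alpha$.

Hence $|h|\lesssim\bar b^\alpha$ on $Q(x,K_2\bar b)$. The claim follows from the second bound in Lemma A.2(i) if $K_2\bar b\le1$, and from the first bound otherwise. *Q.E.D.*

**LEMMA A.5:** *Let $S\subseteq\mathcal X$ be measurable. Let $g_1,g_2\ge0$ be bounded, with $g_1=0$ off $S$, $g_2=0$ on $S$, and $E[g_1(X)]=E[g_2(X)]>0$. Set $Z=X$ if $X\notin S$. If $X\in S$, let $Z$ be an independent draw from the law proportional to $g_2\,dP_X$. Then $E[g_2(X)-g_1(X)|Z]=0$.*

PROOF: For every bounded measurable $\phi$,

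$$E[g_1(X)\phi(Z)]=E[g_1(X)]\frac{E[g_2(X)\phi(X)]}{E[g_2(X)]}=E[g_2(X)\phi(X)]=E[g_2(X)\phi(Z)].$$

*Q.E.D.*

**PROOF OF THEOREM 2.1:** *Upper bounds.* Take a design in $\mathbf D(\sigma)$ and an $h$ as in (5). Let $M=E[X|Z]$, and let $\nu$ be the law of $(X,M)$. Then $(h,\nu)$ is $(\sigma,0)$-admissible. Lemma A.4 with $\rho=b(x)$ gives $|D^\lambda h(x)|\lesssim b(x)^{\alpha-k}$.

In particular, Lemma A.1(i) shows that all first derivatives of $h$ are $\lesssim\bar r^{\alpha-1}$ on $\mathcal X$. Since $E[h(X)h(M)]=0$,

$$E[h(X)^2]\le E[(h(X)-h(M))^2]\lesssim\sigma^2\bar r^{2\alpha-2}.$$

*Lower bounds.* Let $y$ attain the maximum in (7). Write $r=r(y)$, $b=b(x)$, and $q=r+|x-y|$. By Lemma A.1, $r\le1$ and $b\le\min\{1,q\}$.

There is a $y_1\in Q(y,r)$ with $|y_1-x|\ge q/4$. If $|x-y|\ge r/3$, take $y_1=y$. Otherwise $q<4r/3$, and $Q(y,r)$ contains two points at distance $r$ from each other, one of which is at distance at least $r/2$ from $x$.

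For $\eta\in(0,1/20)$, choose $y_2\in\mathcal X$ with $|y_2-y_1|=3\eta r$. The cubes $Q(x,\eta b)$, $Q(y_1,\eta r)$, and $Q(y_2,\eta r)$ are disjoint. Define

$$h_0=\psi_{x,\eta b},\qquad h_1=\psi_{y_1,\eta r},\qquad h_2=\psi_{y_2,\eta r},\qquad \mu_j=E[h_j(X)].$$

By (14), (15), and (6)–(8), with constants that depend on $\eta$,

$$\mu_1\asymp\mu_2\asymp\sigma^2r^{\alpha-2},\qquad \mu_0\lesssim\sigma^2r^\alpha/q^2. \tag{22}$$

For $\zeta\in(0,1]$, apply Lemma A.5 with

$$S=Q(y_1,\eta r),\qquad g_2=\zeta h_0+h_2,\qquad g_1=\frac{\zeta\mu_0+\mu_2}{\mu_1}\,h_1.$$

Then $h=g_2-g_1$ satisfies $E[h(X)|Z]=0$. By (15) and (22), $\|h\|_s$ is bounded by a constant that depends only on $(d,s,C_0,\eta)$.

It remains to bound the first-stage error. We have $P_X(S)\le p(y,2r)\le C_0\sigma^2/r^2$. Given $X\in S$, the draw $Z$ falls in $Q(x,\eta b)$ with probability at most $\zeta\mu_0/\mu_2$, and then $|X-Z|\le2q$. Otherwise it falls in $Q(y_2,\eta r)$, and then $|X-Z|\le5\eta r$. By (22),

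$$E[\|X-Z\|^2]\le\frac{dC_0\sigma^2}{r^2}\Big(25\eta^2r^2+4q^2\zeta\frac{\mu_0}{\mu_2}\Big)\le dC_0\sigma^2(25\eta^2+C_\eta\zeta).$$

Choosing first $\eta$ and then $\zeta$ small makes this at most $\sigma^2$. Since $D^\lambda h(x)=\zeta D^\lambda h_0(x)\gtrsim b^{\alpha-k}$, normalizing $h$ gives the lower bound on $\Delta(x,\sigma)$.

Finally, choose $x$ with $r(x)=\bar r$. By Lemma A.1(i), $y=x$ attains the maximum in (7). The same construction then has

$$E[h(X)^2]\ge E[h_2(X)^2]\gtrsim\bar r^{2\alpha}p(x,\bar r)=\sigma^2\bar r^{2\alpha-2}.$$

*Q.E.D.*

**PROOF OF PROPOSITION 2.1:** Constants here may depend on $x$, and $\sigma$ is small. The weight in the norm is at least one, so Lemma A.2 remains valid on $\mathbf R^d$. Lemma A.3 with $\xi=0$ remains valid for $y\in Q(x,1)$ and $w\le1$. Indeed, its proof uses doubling only to obtain $p(v,t)\asymp p(y,w)$, and both sides are now of order $w^d$.

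Let $r_0=\sigma^{2/(d+2)}$ and $b_0=\sigma^{2/(d+\max\{\alpha,2\})}\ge r_0$. We have $r(y)\asymp r_0$ on $Q(x,1)$.

For the upper bound, take $h\ne0$ as in (5), and let $\nu$ be the law of $(X,E[X|Z])$. Put $u(z)=K_2b_0+|z-x|$, with $K_2$ so large that (19) holds on $Q(x,1)$. Since $h$ is bounded and continuous, $N=\max_z|h(z)|/u(z)^2$ is attained at some $y$. If $|y-x|>1$, then $N\lesssim1$. Otherwise (20) holds with $\xi=0$ and gives $N\lesssim r_0^\alpha/b_0^2$. Lemma A.3 at $x$ with $u=w=K_2b_0$ then yields

$$\sup_{Q(x,K_2b_0)}|h|\lesssim b_0^\alpha+\sigma^2b_0^{-d}\big(1+r_0^\alpha b_0^{-2}\big)\lesssim b_0^\alpha.$$

By Lemma A.2(i), $|D^\lambda h(x)|\lesssim b_0^{\alpha-k}$.

For the lower bound with $\alpha\le2$, use the construction in the proof of Theorem 2.1 with $y=x$ and $b=r=r(x)$. It involves only cubes near $x$, and it gives the order $r_0^{\alpha-k}=b_0^{\alpha-k}$.

For $\alpha>2$, let $y=(L,0,\dots,0)$ with $L=2+2\sqrt{\log(1/\sigma)}$. Then

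$$p(y,1)\le e^{-(L-1)^2/2}=o(\sigma^2/L^2),\qquad \mu_1\equiv E[\psi_{y,1}(X)]\gtrsim e^{-(L+1/2)^2/2}=\sigma^{2+o(1)}.$$

Also, $\mu_0\equiv E[\psi_{x,b_0}(X)]\lesssim b_0^{\alpha+d}=\sigma^2$. Apply Lemma A.5 with $S=Q(y,1)$, $g_2=\psi_{x,b_0}$, and $g_1=(\mu_0/\mu_1)\psi_{y,1}$. The design satisfies $E[\|X-Z\|^2]\lesssim L^2p(y,1)=o(\sigma^2)$. The function $h=g_2-g_1$ has $D^\lambda h(x)\asymp b_0^{\alpha-k}$ and

$$\|h\|_s\lesssim1+(\mu_0/\mu_1)L^{\delta_0}\le\sigma^{-o(1)}.$$

Normalizing $h$ completes the proof. *Q.E.D.*

**PROOF OF PROPOSITION 2.2:** For $t\le1$, let $J(t)$ be the sum of $(2^jt)^{d-2}$ over the integers $j\ge0$ with $2^jt\le1$. It is of order $1/t$ for $d=1$, of order $1+\log(1/t)$ for $d=2$, and of order $1$ for $d\ge3$.

*Upper bound.* Let $\|h\|_s\le1$, $E[h(X)|Z]=0$, $M=E[X|Z]$, and $A=\sup_{\mathcal X}|h|>0$. Let $C\ge1$ be the constant that bounds $A$ in Lemma A.2(i). Apply Lemma A.2(ii) at a maximizer of $|h|$ with $w=(A/C)^{1/\alpha}$. After a change of sign, $h\ge A/2$ on some $Q(v,3t)$ with $t\asymp A^{1/\alpha}$.

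We claim that $t\lesssim t_\sigma$. This is clear if $t\le2\sigma$, so suppose $t>2\sigma$. On the event $M\in Q(v,2t)$, Chebyshev's inequality gives $P(X\notin Q(v,3t)|Z)\le1/4$, and hence $E[h(X)|Z]\ge3A/8-A/4>0$. This event must therefore have probability zero.

Off this event, $X\in Q(v,t)$ implies $|X-M|\ge|M-v|/2$. Consequently,

$$p(v,t)\le4\sigma^2E\big[1\{|M-v|>2t\}\,|M-v|^{-2}\big].$$

For $u\ge2\sigma$, Chebyshev's inequality also gives $P(|M-v|\le u)\le\frac43p(v,2u)\lesssim u^d$. Summing over dyadic shells yields $t^d\lesssim\sigma^2J(t)$. Together with $t>2\sigma$, this implies $t\lesssim t_\sigma$ in each dimension. Thus $A\lesssim t_\sigma^\alpha$, and Lemma A.2(i) with $w=t_\sigma$ bounds $D^\lambda h(x)$.

*Lower bound.* Let $t=\eta t_\sigma$ with $\eta\le1/8$, and let $S=Q(x,t)$. Choose $y\in\mathcal X$ with $|y-x|=3t/4$. Let $h=\psi_{x,t/4}-c\,\psi_{y,t/4}$, where $c\asymp1$ is chosen so that $E[h(X)]=0$. Then $h$ vanishes off $S$, $\|h\|_s\lesssim1$, and $D^\lambda h(x)\asymp t^{\alpha-k}$.

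Set $Z=X$ if $X\notin S$. If $X\in S$, draw $Z$ independently from the law

$$I^{-1}|z-x|^{-2}1\{z\notin S\}\,dP_X(z),$$

where $I$ is the normalizing constant. Summing over dyadic shells shows that $I\asymp J(t)$. Since $E[h(X)]=0$ and $Z$ is independent of $X$ given $X\in S$, we have $E[h(X)|Z]=0$.

By Bayes' rule, $P(X\in S|Z=z)\le p(x,t)/(I|z-x|^2)$. We have $|X-Z|\le2|Z-x|$ if $X\in S$, and $X=Z$ otherwise. Hence

$$E[\|X-Z\|^2|Z]\lesssim t^d/J(t)\lesssim\eta^2\sigma^2,$$

where for $d=2$ we used $t\le\sqrt\sigma$. For small $\eta$, the design satisfies the conditional variance bound. *Q.E.D.*

**PROOF OF THEOREM 3.1:** Conditionally on $Z_1,\dots,Z_n$, the errors $\varepsilon_i$ are independent and sub-Gaussian. Hence $\theta_0$ violates the constraint indexed by $(v,t)$ in (12) with probability at most $a\pi(v,t)$. Summing over $T$ proves (i).

For (ii), let $\nu$ be the empirical law of $(X_i,M_i)$. Let $\tilde\sigma^2=2\sigma^2/\delta$ and $\xi^2=L_0/n$, where $L_0$ is a large constant. By Markov's inequality, $E_\nu[|X-M|^2]\le\tilde\sigma^2$ with probability at least $1-\delta/2$.

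Consider any $(v,t)\in T$ with $p(v,t)\ge\xi^2\ell(v,t)$. By Chernoff's bounds, the inequalities

$$\nu(X\in Q(v,t))\ge p(v,t)/2,\qquad \nu(X\in Q(v,3t))\le2p(v,3t)$$

each fail with probability at most $\exp\{-np(v,t)/8\}\le\exp\{-L_0\ell(v,t)/8\}$. Since $\ell\ge1$ and the sum of $\exp\{-(d+1)\ell\}$ over $T$ is bounded, these probabilities sum to at most $\delta/2$ when $L_0$ is large.

We now work on the event, of probability at least $1-\delta$, on which all of these inequalities hold. For the same pairs $(v,t)$,

$$n(v,t)/n\le2p(v,3t)+\tilde\sigma^2/t^2\lesssim p(v,t)+\tilde\sigma^2/t^2.$$

Let $\theta,\theta'\in\Theta$ both satisfy the constraints in (12), and let $h=(\theta-\theta')/(2B)$. Because $\log(2/(a\pi(v,t)))\lesssim\ell(v,t)$,

$$\big|E_\nu[h(X)1\{M\in Q(v,2t)\}]\big|\le\frac{c(v,t)}{nB}\lesssim\sqrt{\frac{\ell(v,t)\,\big(p(v,t)+\tilde\sigma^2/t^2\big)}{n}}.$$

The implied constant does not depend on $L_0$. For $L_0$ large, $(h,\nu)$ is therefore $(\tilde\sigma,\xi)$-admissible.

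By (13), (14), and $\rho\ge c_0\rho_n$, we have $\xi^2\lesssim\rho^{2\alpha}p(x,\rho)$. Lemma A.4, applied with $\tilde\sigma$, and Lemma A.1(iii) give

$$|D^\lambda\theta(x)-D^\lambda\theta'(x)|\lesssim\max\{b(x),\rho\}^{\alpha-k}.$$

*Q.E.D.*

**PROOF OF THEOREM 3.2:** We use one pair of models for each term in the maximum.

First, take the design and the normalized function $h$ from the lower bound in Theorem 2.1. Let $Y\sim N(0,\tau^2/2)$ be independent of $(X,Z)$. Choose $c_1\in(0,B]$ with $c_1\|h\|_\infty\le\tau/\sqrt2$. This single law of $(Y,X,Z)$ satisfies Assumption 3.1 with $\theta_0=0$. It also satisfies that assumption with $\theta_0=c_1h$, by Hoeffding's lemma applied conditionally on $Z$. Hence $S_n$ contains both $0$ and $c_1D^\lambda h(x)\gtrsim b(x)^{\alpha-k}$ with probability at least $1-2a$.

Second, let $Z=X$, and let $\varepsilon\sim N(0,\tau^2)$ be independent of $X$. Compare $\theta_0=0$ with $\theta_0=c_2\psi_{x,\rho_n}$, which belongs to $\Theta$ for small $c_2$. By (13) and (15), the Kullback–Leibler divergence between the two sample laws is

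$$\frac{nc_2^2\,E[\psi_{x,\rho_n}(X)^2]}{2\tau^2}\lesssim c_2^2.$$

By Pinsker's inequality, their total variation distance is at most $\delta$ when $c_2$ is small. Under $\theta_0=0$, the set $S_n$ then contains both $0$ and $c_2D^\lambda\psi_{x,\rho_n}(x)\gtrsim\rho_n^{\alpha-k}$ with probability at least $1-2a-\delta$.

Use the first pair if $b(x)\ge\rho_n$, and the second otherwise. *Q.E.D.*
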